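# How much can the Benjamini–Hochberg procedure inflate the false discovery rate in conformal link prediction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal $p$-values for the missing links of a network are computed row by row, and the rows are dependent. Du et al. (2025) therefore combine them through e-values. We ask what the false discovery rate (FDR) would be if the Benjamini–Hochberg procedure were simply applied, at level $\alpha$, to all $m$ missing links of an $n$-node network. The missing pattern is arbitrary but independent of the network.

If the residuals are exchangeable within each row, the FDR is at most $\alpha\{\pi^2/6+\log(n^2/m)\}$, whatever the dependence between rows. Under a graphon model, with link-specific predictors and a common training set, it is at most $\alpha(\Lambda+12)$. Here $\Lambda$ is a truncated relative entropy that measures how unevenly the missing links are spread over the columns.

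We also prove a matching lower bound for every missing pattern, provided that $\alpha\le1/2$ and all calibration sets have size $N-1$ with $\alpha^{-1}\log^2(e/\alpha)\le N\le\alpha m$. The worst-case FDR over graphons, predictors and fixed thresholds then has order $\min\{1,\alpha(1+\Lambda)\}$. It equals $(1+o(1))\alpha\Lambda$ when $\Lambda\to\infty$ and $\alpha\Lambda\to0$.

## 1 Introduction

A partially observed network usually has many missing links, and a list of predicted links is useful only if few of them are wrong. Du et al. (2025) treat this as a multiple testing problem. They compute a conformal $p$-value for each missing link from observed entries in the same row. Rows share nodes, so the usual guarantees for the procedure of Benjamini and Hochberg (1995, BH) do not apply to the whole collection.

Their method therefore runs BH on small batches within a row, gives each link in a batch its own part of the calibration set, and merges the decisions through e-values. This is valid but conservative. Their experiments multiply the e-values by a factor for which no guarantee is given. We ask how badly BH itself would fail, and which missing patterns make it fail.

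Let $\mathbf A\in\mathbb R^{n\times n}$ be a weighted directed network without loops, possibly with observed node covariates $X_k$. Write $M_{i,j}=1$ when $A_{i,j}$ is unobserved. The following assumption is in force throughout.

**Assumption 1.1.** The pattern $\mathbf M$, together with all sample splits, is independent of the network, its latent variables and its covariates.

We condition on $\mathbf M$ and the splits. Let $\mathcal D$ be the set of missing links to be tested, and let $m=|\mathcal D|$. For $h=(i,j)\in\mathcal D$, the null hypothesis is
$$H_h:\ A_{i,j}\le c_h .$$
The false discovery proportion (FDP) is the fraction of rejected hypotheses that are true, with value zero when nothing is rejected. Its expectation is the FDR. We write $\mathsf H_k=\sum_{l\le k}1/l$ and $\log^+x=\max(\log x,0)$.

### 1.1 Related literature

BH controls the FDR for conformal $p$-values built from one score and one exchangeable calibration set (Bates et al., 2023; Jin and Candès, 2023). Marandon (2024) and Blanchard et al. (2024) bring link prediction into this setting by assuming a particular random sampling of links. Lunde et al. (2026) study prediction sets for dyadic data under more general missingness. Lim (2026) and the preprint arXiv:2612.48850 analyze BH for weighted conformal $p$-values and for conditionally independent $p$-values. In our setting, links in the same column remain dependent even given the calibration data.

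Under arbitrary dependence, BH inflates the FDR by at most $\mathsf H_m$ (Benjamini and Yekutieli, 2001), and this is sharp (Hommel, 1983; Guo and Rao, 2008). For $p$-values on a grid of mesh $1/N$, the same argument gives $\mathsf H_{\lfloor\alpha N\rfloor}$; see Döhler (2018) for discrete corrections. Both factors grow with the network.

Nguyen and Fithian (2025) bound the worst-case FDR of BH under a dependency graph and note that a tight estimate would be of interest. Shared calibration nodes can make the dependency graph of our $p$-values complete, so that model does not capture their structure. Gazin et al. (2024) and Song et al. (2026) give high-probability envelopes for the $p$-values arising from a single calibration set.

We borrow three ideas.

- Bounding the FDP by a supremum that involves only null $p$-values is central to Su (2018).
- The constant $\pi^2/6$ is the mean of the largest running average of i.i.d. standard exponential variables, whose law was found by Cheliotis and Papadatos (2019). Our finite, discrete analogue uses a cyclic-shift argument in the manner of Spitzer (1956).
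- Our lower bound adapts Hommel's construction, which Nguyen and Fithian (2025) apply blockwise. We add non-null $p$-values that amplify the errors. Unlike those of Su's informed adversary, they are independent of the nulls.

### 1.2 Our contributions

First, we give an explicit finite-sample bound that needs only exchangeability of the residuals within each row. It interpolates between the harmonic sum $\sum 1/k$ and the convergent sum $\sum1/k^2$. If a fixed fraction of the links is tested, arbitrary dependence between rows costs only a constant factor. Dividing the level by this factor restores exact FDR control.

Second, under a graphon model, we allow each link its own predictor and let the calibration sets overlap arbitrarily. With a bounded number of training sets, the inflation is at most a constant plus the relative entropy of the column distribution of the missing links. It is thus bounded for patterns that are balanced across columns, including sparse ones.

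Third, we prove that our index $\Lambda$ gives the correct order of the worst case for every pattern. It also gives the correct leading constant when $1\ll\Lambda\ll1/\alpha$. These statements assume one training set and a common calibration size in the range (5) below.

## 2 The BH procedure across all missing links

### 2.1 Conformal $p$-values and a reduction

Each test link $h=(i,j)$ has a calibration set $\mathcal C_h\subset[n]\setminus\{i,j\}$ of columns observed in row $i$. Put $N_h=|\mathcal C_h|+1$. Given predictions $\widehat A_{h,k}$ of $A_{i,k}$ for $k\in\mathcal C_h\cup\{j\}$, define the residuals $S_{h,k}=A_{i,k}-\widehat A_{h,k}$ and
$$
p_h=\frac{1+\#\{k\in\mathcal C_h:\ S_{h,k}\le c_h-\widehat A_{h,j}\}}{N_h}. \tag{1}
$$
This is the form used by Du et al. (2025), with ties counted conservatively. For $\alpha\in(0,1)$, BH rejects $\{h:p_h\le\alpha R/m\}$, where $R$ is the largest integer for which this set has at least $R$ elements.

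Let $N_hp_h^*$ be the rank of $S_{h,j}$ among $\{S_{h,k}:k\in\mathcal C_h\cup\{j\}\}$. Ties are broken by independent uniform variables $\nu_{i,k}$, which are used only in the analysis.

**Proposition 2.1 (Reduction to a supremum).** *BH satisfies $\mathrm{FDP}\le\alpha W$, where*
$$
W=\sup_{0<t\le\alpha}\frac{\#\{h\in\mathcal D:p_h^*\le t\}}{mt}.
$$
*If $\mathcal D$ is partitioned into sets $\mathcal D_g$, and $W_g$ is the same quantity computed within $\mathcal D_g$, then $W\le\sum_g(|\mathcal D_g|/m)W_g$.*

Bounds on $\mathbb EW_g$ can therefore be averaged with no assumption on the dependence between the parts.

### 2.2 Arbitrary dependence between rows

We begin with the setting of the oracle local test of Du et al. (2025).

**Assumption 2.1.** The $m_i$ test links in row $i$ share one calibration set, of size $N_i-1$, and one family of predictions. The residuals at these $m_i+N_i-1$ columns are exchangeable.

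For each row with $m_i\ge1$, define
$$
q_i=\frac{m_i}{m_i+N_i},\qquad
\kappa_i=\frac1{q_i}\sum_{k=1}^{\lfloor\alpha N_i\rfloor}\frac1{k^2}\left\{1-\binom{m_i+N_i-k}{m_i}\Big/\binom{m_i+N_i}{m_i}\right\}. \tag{2}
$$
When $m_i=1$, this is $\sum_{k\le\alpha N_i}1/k$. As $m_i\to\infty$, it tends to $\sum_{k\le\alpha N_i}1/k^2$. Sums over $i$ below run over the rows with $m_i\ge1$.

**Theorem 2.2 (FDR of BH under row-wise exchangeability).** *Suppose Assumption 2.1 holds, with any dependence between rows.*

*(a) We have $\kappa_i\le\min\{\mathsf H_{\lfloor\alpha N_i\rfloor},\ \pi^2/6+\log(1/q_i)\}$, and*
$$
\mathrm{FDR}\le\alpha\sum_i\frac{m_i}{m}\,\kappa_i\le\alpha\left(\frac{\pi^2}6+\log\frac{n^2}{m}\right).
$$

*(b) Let $\tau\in(0,1]$ satisfy $\alpha\tau N_i\ge1$ for all tested rows. If the BH rejection set is discarded whenever it has fewer than $\tau m$ elements, then*
$$
\mathrm{FDR}\le\alpha\sum_i\frac{m_i}m\left\{1+\big(q_i\lfloor\alpha\tau N_i\rfloor\big)^{-1/2}\right\}.
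$$

Since $\kappa_i$ is nondecreasing in $\alpha$, BH at level $\alpha/\max\{1,\sum_i m_i\kappa_i/m\}$ has FDR at most $\alpha$. Part (b) shows that the inflation comes from small rejection sets. If the $q_i$ are bounded below and $\alpha\tau\min_iN_i\to\infty$, its factor tends to one.

### 2.3 Link-specific predictors under the graphon model

Assumption 2.1 can fail in practice, because the rows available as features depend on the column being predicted. Theorem 2.2 also gives little when each row has few missing links. We address both issues under the model
$$
A_{i,k}=f(\xi_i,\xi_k,\eta_{i,k}),\qquad X_k=x(\xi_k), \tag{3}
$$
where the $\xi_k$ and the $\eta_{i,k}=\eta_{k,i}$ are independent and uniform on $[0,1]$.

**Assumption 2.2.** The test set is partitioned into groups, each with a training set $\mathcal B\subset[n]$. For each link $h=(i,j)$ in a group, $\mathcal C_h\cup\{j\}$ is disjoint from $\mathcal B$, and
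$$\widehat A_{h,k}=g_h\big(X_k,(A_{l,k})_{l\in\Omega_h}\big).$$
Here $\Omega_h\subset\mathcal B\setminus\{i\}$ is a fixed set of rows observed at all columns of $\mathcal C_h\cup\{j\}$. The function $g_h$ is fitted in any way to the covariates and observed links within $\mathcal B\cup\{i\}$.

The kernel predictor of Du et al. (2025) has this form, with their local batches as groups. Calibration sets may overlap. A node may also be a test column for one link and a calibration column for another.

Let $w_h$ be the fraction of the links in the group of $h$ that lie in the same column as $h$. Define
$$
\Lambda=\frac1m\sum_{h\in\mathcal D}\log^+\big\{N_h\min(\alpha,w_h)\big\}. \tag{4}
$$

**Theorem 2.3 (FDR of BH under the graphon model).** *Under model (3) and Assumption 2.2, $\mathrm{FDR}\le\alpha(\Lambda+12)$.*

To interpret (4), take one group and $N_h=N$. About $mt$ of the $p_h^*$ fall below $t$. A column holding $mw$ test links can distort this count only when $t\lesssim w$, and no conformal $p$-value is below $1/N$. Only the scales between $1/N$ and $\min(\alpha,w)$ therefore contribute to the harmonic sum.

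Let $\Delta_j$ be the number of test links in column $j$, and put
$$\mathrm{KL}=\sum_j\frac{\Delta_j}{m}\log\frac{n\Delta_j}{m}.$$
This is the relative entropy of the column of a random test link with respect to the uniform law on $[n]$.

**Corollary 2.4 (Entropy bound).** *Under the conditions of Theorem 2.3, if there are $F$ groups, then $\mathrm{FDR}\le\alpha(\mathrm{KL}+\log F+13)$. If the groups are the rows, then $\mathrm{FDR}\le\alpha\{\log(n^2/m)+12\}$.*

Two groups suffice for any pattern. Split the nodes into halves, calibrate each link on the half containing its column, and train on the other half.

### 2.4 A matching lower bound

Fix $\mathcal D$, the calibration sets and a single training set as in Assumption 2.2. Let $\mathrm{FDR}^*$ be the supremum of the FDR of BH over models (3), predictors satisfying that assumption, and nonrandom thresholds $c_h$. Suppose that
$$
\alpha\le\tfrac12,\qquad N_h=N\ \text{ for all }h,\qquad \alpha^{-1}\log^2(e/\alpha)\le N\le\alpha m. \tag{5}
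$$
The lower limit on $N$ is slightly above $1/\alpha$, below which BH cannot reject. The upper limit holds whenever at least $n/\alpha$ links are tested.

**Theorem 2.5 (Worst-case FDR for every pattern).** *Assume (5).*

*(a) There is an absolute constant $c>0$ such that*
$$c\min\{1,\alpha(1+\Lambda)\}\le\mathrm{FDR}^*\le12\min\{1,\alpha(1+\Lambda)\}.$$

*(b) For each $\varepsilon\in(0,1/30]$, there is $C_\varepsilon$ such that $C_\varepsilon\le\Lambda\le\varepsilon/(2\alpha)$ implies $\mathrm{FDR}^*\ge(1-15\varepsilon)\alpha\Lambda$. Hence $\mathrm{FDR}^*/(\alpha\Lambda)\to1$ along any sequence satisfying (5) with $\Lambda\to\infty$ and $\alpha\Lambda\to0$.*

*The lower bounds need no covariates if every $\Omega_h$ is nonempty.*

**Remark 2.1.** Suppose that $\mathcal D=I\times J$ and all links share one calibration set. If $|I|$ is large enough in terms of $(\varepsilon,\alpha,N,|J|)$, the lower bound in (b) holds with one covariate-based predictor per row, so that Assumption 2.1 also holds. Here $\Lambda=\log^+\min(\alpha N,N/|J|)$ and $\kappa_i\le\Lambda+2.4$. The leading term of $\kappa_i$ therefore cannot be improved.

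### 2.5 Extensions and comparisons

Model (3) covers undirected networks, with each missing link assigned to one of its two rows. It covers bipartite networks as submatrices.

The variable $W$ does not involve the thresholds. All the upper bounds therefore hold when the $c_h$ are chosen after seeing the data, for example as a quantile of the observed weights. Theorems 2.2(a) and 2.3 also hold for any rejection set $\mathcal R$ satisfying $p_h\le\alpha|\mathcal R|/m$ for all $h\in\mathcal R$.

The bound by $\sum_i m_i\kappa_i/m$ uses no network structure. It applies to any collection of conformal selection tasks that are each exchangeable, however they depend on one another.

## 3 Examples

**Dense missingness.** In the first simulation of Du et al. (2025), a row has about 40 test links and 95 calibration links. The table evaluates the inflation bounds under Assumption 2.1 at these proportions, with $m_i=0.2n$, $N_i=0.48n$ and $\alpha=0.1$.

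| $n$ | $\mathsf H_m$ | $\mathsf H_{\lfloor\alpha N_i\rfloor}$ | $\kappa_i$ |
|---|---|---|---|
| 200 | 9.56 | 2.83 | 2.19 |
| 2,000 | 14.17 | 5.15 | below 2.87 |
| 20,000 | 18.77 | 7.44 | below 2.87 |

**Sparse missingness.** If each row and each column has one missing link, Theorem 2.2 gives only the harmonic factor. Here $\mathrm{KL}=0$, so Corollary 2.4 with two groups gives $\mathrm{FDR}\le14\alpha$ for every $n$.

**Block missingness.** Fix $\alpha\le1/2$, use one training set, and let $N=\lfloor n/4\rfloor$. A missing block with $\lceil\sqrt n\rceil$ rows and $N$ columns has $\Lambda=0$, so its FDR is at most $12\alpha$. Its transpose has $\Lambda=\frac12\log n+O(1)$. For large $n$, the worst-case FDR of the transpose is at least the absolute constant $c$, however small $\alpha$ is. The direction of calibration therefore matters, and it can be chosen from $\mathbf M$ alone.

## 4 Concluding remarks

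Within the range (5), the worst-case cost of dependence is governed by the concentration of the missing links in a few columns. Large columns are harmless up to a constant when the links are spread over about as many columns as there are calibration points. The upper bounds use $p_h\ge1/N_h$ and do not cover smoothed conformal $p$-values.

The factor (2) is small enough to use as a correction. The constant 12 is not optimized and serves mainly to identify the order. The lower bound uses adversarial predictors and need not describe typical performance. We have not determined the exact worst case when $\Lambda$ is bounded, or shown that (4) is sharp when there are many training sets.

## References

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B* 57.

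Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.

Blanchard, G., Durand, G., Marandon-Carlhian, A. and Périer, R. (2024). FDR control and FDP bounds for conformal link prediction. arXiv:2404.02542.

Cheliotis, D. and Papadatos, N. (2019). On sequential maxima of exponential sample means, with an application to ruin probability. *Electron. Commun. Probab.* 24.

Döhler, S. (2018). A discrete modification of the Benjamini–Yekutieli procedure. *Econometrics and Statistics* 5.

Du, W., Ma, W., Xia, D., Zhang, Y. and Zhou, W. (2025). Conformal network link prediction with false discovery rate control under unstructured missingness. arXiv:2507.07025.

Dubins, L. E. and Schwarz, G. (1988). A sharp inequality for sub-martingales and stopping-times. *Astérisque* 157–158.

Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. arXiv:2310.18108.

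Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.* 25.

Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *J. Mach. Learn. Res.* 24.

Lim, R. (2026). Almost controlled: the FDR of Benjamini–Hochberg on weighted conformal p-values. arXiv:2611.21509.

Lunde, R., Yang, M., Levina, E. and Zhu, J. (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.

Marandon, A. (2024). Conformal link prediction for false discovery rate control. arXiv:2306.14693.

Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

*Sharp false discovery rate bounds for the Benjamini–Hochberg procedure under conditional independence.* Preprint, arXiv:2612.48850.

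Song, Z., Jin, Y. and Candès, E. J. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 2.1

If $H_h$ is true, then $S_{h,j}\le c_h-\widehat A_{h,j}$, so $p_h^*\le p_h$. If $R\ge1$ hypotheses are rejected, put $t=\alpha R/m\le\alpha$. Then
$$\mathrm{FDP}\le\frac{\#\{h:p_h^*\le t\}}R=\alpha\,\frac{\#\{h:p_h^*\le t\}}{mt}\le\alpha W.$$
The second claim is the subadditivity of the supremum. ∎

### A.2 Proof of Theorem 2.2

Fix a row and write $d,N,q$ for $m_i,N_i,q_i$. Let $G_k$ be the number of its test links with $p_h^*=k/N$. By exchangeability, all interleavings of test and calibration residuals are equally likely. Thus $(G_1,\dots,G_N)$ is uniform over the $\binom{d+N-1}{d}$ compositions of $d$ into $N$ nonnegative parts. Put
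$$V_k=G_1+\dots+G_k,\qquad\mu_k=\max_{1\le l\le k}V_l/l,\qquad V_0=\mu_0=0.$$
The supremum for this row is $W_i=(N/d)\mu_K$, where $K=\lfloor\alpha N\rfloor$.

**Part (a).** For $1\le k\le K$, since $V_k$ is an integer,
$$
k(\mu_k-\mu_{k-1})=(V_k-k\mu_{k-1})_+\le\#\{v\in\mathbb Z:\ k\mu_{k-1}<v\le V_k\}.
$$
We count the pairs $(G,v)$ on the right. Map each pair to
$$
(G_1,\dots,G_{k-1},\ v-V_{k-1},\ V_k-v,\ G_{k+1},\dots,G_N).
$$
Since $v>k\mu_{k-1}\ge V_{k-1}$, this is a composition of $d$ into $N+1$ nonnegative parts. The map is injective. Every image is *good*, meaning that its first $k$ parts have a positive sum $v$ and its first $l$ parts sum to less than $lv/k$ for $1\le l<k$.

Rotate the first $k$ parts of a good composition to the left by $s$ places, where $1\le s<k$. The first $k-s$ parts now sum to more than $(k-s)v/k$, so the result is not good. The $k$ rotations of the set of good compositions are therefore disjoint. They all lie among the $\binom{d+N}{d}-\binom{d+N-k}{d}$ compositions whose first $k$ parts are not all zero. Writing $\rho_k=\binom{d+N-k}{d}/\binom{d+N}{d}$, we obtain
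$$
\mathbb E(\mu_k-\mu_{k-1})\le\frac{\binom{d+N}{d}(1-\rho_k)}{k^2\binom{d+N-1}{d}}=\frac{d+N}{N}\cdot\frac{1-\rho_k}{k^2}.
$$
Summing over $k$ gives $\mathbb EW_i\le\kappa_i$. Proposition 2.1 then gives the first FDR bound.

Next, $1-\rho_k$ is the probability that a uniform $d$-subset of $[d+N]$ meets $[k]$. It is at most $\min(1,kq)$. Hence $\kappa_i\le\mathsf H_K$ and $\kappa_i\le\phi(1/q)$, where
$$\phi(x)=\sum_{k\ge1}\min(1/k,\ x/k^2).$$
The function $\phi(x)-\log x$ is convex between consecutive positive integers, so it suffices to bound it at integers. We have $\phi(1)=\pi^2/6$. For an integer $l\ge2$, the inequalities $\mathsf H_l\le\log l+0.578+1/(2l)$ and $\sum_{k>l}k^{-2}\le1/(l+\frac12)$ give
$$\phi(l)-\log l\le1.578+\frac1{2l(2l+1)}<\frac{\pi^2}6.$$
Finally, $m_i+N_i\le n$ and Jensen's inequality give
$$
\sum_i\frac{m_i}m\log\frac1{q_i}\le\sum_i\frac{m_i}m\log\frac n{m_i}\le\log\frac{n^2}m. \tag{A.1}
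$$

**Part (b).** Only thresholds $t\ge\alpha\tau$ now arise in the proof of Proposition 2.1. We may therefore replace $W_i$ by $\max_{k_0\le k\le N}Y_k$, where $k_0=\lfloor\alpha\tau N\rfloor$ and $Y_k=NV_k/(dk)$.

The $G_k$ are exchangeable, so $Y_N=1,Y_{N-1},\dots,Y_{k_0}$ is a martingale. Also $V_k$ is beta-binomial with parameters $(d,k,N-k)$, so
$$\operatorname{Var}Y_k=\frac{(N-k)(N+d)}{dk(N+1)}\le\frac1{qk}.$$
The expected maximum of a martingale started at zero is at most the standard deviation of its last term (Dubins and Schwarz, 1988). Applying this to $Y_k-1$ completes the proof. ∎

### A.3 Proofs of Theorem 2.3 and Corollary 2.4

By Proposition 2.1, it suffices to prove $\mathbb EW\le\Lambda+12$ for a single group, whose size we call $m$.

**Step 1: population ranks.** Fix $h=(i,j)$ and condition on the latent variables whose indices all lie in $\mathcal B\cup\{i\}$. The residuals $S_{h,k}$, $k\in\mathcal C_h\cup\{j\}$, are then i.i.d., say with distribution function $F_h$. The variables
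$$u_{h,k}=(1-\nu_{i,k})F_h(S_{h,k}-)+\nu_{i,k}F_h(S_{h,k})$$
are conditionally i.i.d. uniform. Almost surely they are ordered as the tie-broken residuals are. Put $u_h=u_{h,j}$. Then $N_hp_h^*$ is uniform on $[N_h]$. Given $N_hp_h^*=k$, the variable $u_h$ is distributed as the $k$th order statistic of $N_h$ uniforms.

Let $h'=(i',j')$ be another link in the group, with $j\notin\{i',j'\}$. Then $u_{h'}$ is a function of variables not indexed by $j$, while $u_h$ is uniform given all those variables. Thus $u_h$ and $u_{h'}$ are independent. By symmetry, dependence is possible only if $j=j'$ or $h'=(j,i)$. Each $u_h$ is therefore pairwise independent of all but at most $mw_h+1\le2mw_h$ of the $u_{h'}$, counting itself.

**Step 2: decomposition.** Suppose $p_h^*\le t\le\alpha$. Then $p_h^*\le\min(\alpha,w_h)$, or $u_h>2p_h^*$, or both $w_h\le t$ and $u_h\le2t$. Hence $W\le W'+W''+W'''$, where
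$$
W'=\frac1m\sum_h\frac{\mathbf 1\{p_h^*\le\min(\alpha,w_h)\}}{p_h^*},\qquad
W''=\frac1m\sum_h\frac{\mathbf 1\{u_h>2p_h^*\}}{p_h^*},\qquad
W'''=\sup_{0<t\le1}\frac{Z(t)}{mt},
$$
and $Z(t)=\#\{h:w_h\le t,\ u_h\le2t\}$.

**Step 3: the three expectations.** Uniformity of $N_hp_h^*$ gives
$$\mathbb EW'=\frac1m\sum_h\mathsf H_{\lfloor N_h\min(\alpha,w_h)\rfloor}\le\Lambda+1.$$

For $2k\le N_h$, let $B\sim\mathrm{Bin}(N_h,2k/N_h)$. Then
$$\mathbb P(u_h>2p_h^*\mid N_hp_h^*=k)=\mathbb P(B<k)\le\mathbb E\,2^{k-B}\le(2/e)^k.$$
For $2k>N_h$, the probability is zero. Therefore $\mathbb EW''\le\sum_k(2/e)^k/k<1.34$.

For the last term, $\mathbb EZ(t)\le2mt$, and Step 1 gives
$$\operatorname{Var}Z(t)\le\sum_{h:\,w_h\le t}(2mw_h)(2t).$$
Summing over $t\in\{1,\frac12,\frac14,\dots\}$ yields
$$
\sum_t\frac{\operatorname{Var}Z(t)}{(mt)^2}\le\frac4m\sum_h\ \sum_{t\ge w_h}\frac{w_h}t\le8.
$$
Since $Z$ is nondecreasing, $W'''$ is at most twice the supremum over these $t$. The largest centered term is at most the square root of the sum of squares. Hence $\mathbb EW'''\le2(2+\sqrt8)<9.66$. Adding the three bounds proves the theorem.

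**Proof of the corollary.** Let $J$ and $\Gamma$ be the column and group of a uniformly chosen test link, and let $\mathrm{Ent}$ denote Shannon entropy. Using $N_h\le n$ and $w\log^+\{1/(nw)\}\le1/(en)$, we get
$$\Lambda\le\log n-\mathrm{Ent}(J\mid\Gamma)+1/e\le\mathrm{KL}+\log F+1/e.$$
If the groups are the rows, then $w_h=1/m_i$, and (A.1) gives $\Lambda\le\log(n^2/m)$. ∎

### A.4 Proofs of Theorem 2.5 and Remark 2.1

The upper bounds follow from Theorem 2.3. For the lower bounds, we arrange that the non-null $p$-values alone fall just short of a BH rejection. A single unusual column of null links can then trigger one.

**Step 1: a family of attainable $p$-values.** Let $U=(U_h)_{h\in\mathcal D}$ be any random vector with uniform marginals, and let $\beta_h\ge1$. Give each node an independent copy $U^{(k)}$, generated as a function of $X_k=\xi_k$. Take $\mathbf A=0$, $\widehat A_{h,k}=-\log U_h^{(k)}$ and $c_h=-\log\beta_h$. Then $H_h$ is true exactly when $\beta_h=1$, and
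$$
Np_h=1+\#\{k\in\mathcal C_h:\ U_h^{(k)}\le U_h^{(j)}/\beta_h\}. \tag{A.2}
$$
Without covariates, take $A_{i,k}=a\xi_k$ and $c_h=a-\log\beta_h$, and read $\xi_k$ from a row in $\Omega_h$. Almost surely, the $p$-values and the set of true nulls agree with those above for all small $a>0$. The FDR therefore converges to the same value as $a\downarrow0$.

As a first use of (A.2), let $\beta_h\to\infty$ for $\lceil m/2\rceil$ links and make the rest null. In the limit the non-null $p$-values equal $1/N\le\alpha/2$, so BH rejects every $p_h\le\alpha/2$. Thus
$$
\mathrm{FDR}^*\ge\frac{\lfloor m/2\rfloor}{m}\cdot\frac{\lfloor\alpha N/2\rfloor}N\ge\frac\alpha{12}. \tag{A.3}
$$

**Step 2: parameters.** Fix $\varepsilon\in(0,1/30]$, write $w_j=\Delta_j/m$, and set
$$
L=\min\Big(\Lambda,\frac\varepsilon{2\alpha}\Big),\qquad\delta=\frac{\alpha L}\varepsilon\le\frac12,\qquad r=\frac m{\alpha N}\ge\frac1{\alpha^2},\qquad k_0=\lceil\varepsilon^{-4}\rceil.
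$$
We will prove that
$$
L\ge C_\varepsilon\quad\Longrightarrow\quad\mathrm{FDR}^*\ge(1-15\varepsilon)\alpha L. \tag{A.4}
$$
Since $\alpha\le\varepsilon/(2L)$, we can choose $C_\varepsilon\ge1$ so that $L\ge C_\varepsilon$ implies
$$
4/L^2\le\varepsilon,\qquad\log(4Lk_0/\varepsilon)\le\varepsilon L,\qquad\log(1/\alpha)\ge8/\varepsilon. \tag{A.5}
$$

**Step 3: the non-null links.** Make $\lceil\varepsilon\Delta_j\rceil$ links of each column non-null, for a total of $m'\ge\varepsilon m$. Let their coordinates of $U$ be independent of each other and of all null coordinates. Give them the common value $\beta=(1-\delta)m/(\alpha m')>1$. Their $p$-values are then i.i.d.

Let $Q_k$ count the non-null $p$-values that are at most $k/N$, and let $Y\sim\mathrm{Bin}(N,1/\beta)$. The identity
$$N\int_0^{1/\beta}\mathbb P\{\mathrm{Bin}(N-1,u)=l\}\,du=\mathbb P(Y>l)$$
gives
$$\mathbb EQ_k=(1-\delta)\,r\,\mathbb E\min(k,Y).$$
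We have $\mathbb EY\ge\varepsilon\alpha N$. By Chernoff's bound, (5) and (A.5),
$$\mathbb P(Y<\varepsilon\alpha N/2)\le e^{-\varepsilon\alpha N/8}\le\alpha\le\varepsilon\delta.$$
In particular, $\mathbb EQ_1\ge r/4$.

Given $Q_{k+1},\dots,Q_N$, the count $Q_k$ is a binomial thinning of $Q_{k+1}$. Thus $Q_k/\mathbb EQ_k$ is a reverse martingale. Let $\mathcal G$ be the event that $|Q_k/\mathbb EQ_k-1|\le\varepsilon\delta$ for all $k\in[N]$. Kolmogorov's inequality gives
$$\mathbb P(\mathcal G^c)\le\frac1{(\varepsilon\delta)^2\,\mathbb EQ_1}\le\frac4{L^2}\le\varepsilon.$$
On $\mathcal G$,
$$
Q_k\le\{1-(1-\varepsilon)\delta\}\,rk\quad\text{for all }k, \tag{A.6}
$$
$$
Q_k\ge\{1-(1+2\varepsilon)\delta\}\,rk\quad\text{for }k\le\varepsilon\alpha N/2. \tag{A.7}
$$

**Step 4: the null links.** For $s\ge1$, define
$$
k_s=\lceil(1+\varepsilon)k_{s-1}\rceil,\qquad
I_s=\Big(\frac{(1-\varepsilon)k_{s-1}}N,\frac{(1-\varepsilon)k_s}N\Big],\qquad
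b_s=\lceil(1+4\varepsilon)\delta rk_s\rceil.
$$
Then $k_s\le(1+2\varepsilon)k_{s-1}$. Also $b_s\le(1+5\varepsilon)\delta rk_s$, because $\delta r=Lm/(\varepsilon N)\ge1/\varepsilon$.

Call $s\ge1$ *admissible* for column $j$ if
$$k_s\le\bar k_j:=\frac{\varepsilon N\min(\alpha,w_j)}{2L}.$$
A column with an admissible $s$ has $\Delta_j\ge1/\varepsilon$, so it contains $\Delta_j^0\ge(1-2\varepsilon)\Delta_j$ null links. Moreover, $b_s\le(1+5\varepsilon)\Delta_j/2\le\Delta_j^0$. For admissible $s$, put
$$
\pi_{j,s}=\frac{|I_s|\,\Delta_j^0}{b_s}\ \ge\ (1-10\varepsilon)\,\frac\varepsilon L\,w_j\log\frac{k_s}{k_{s-1}}.
$$
The inequality uses $\log(k_s/k_{s-1})\le(1+2\varepsilon)(k_s-k_{s-1})/k_s$.

The logarithms telescope. Their sum over admissible $s$ is at least
$$\log^+\frac{\bar k_j}{2k_0}\ge\log^+\{N\min(\alpha,w_j)\}-\log(4Lk_0/\varepsilon).$$
By (A.5) and $\Lambda\ge L$, it follows that $\sum_{j,s}\pi_{j,s}\ge(1-11\varepsilon)\varepsilon$. Choose $\theta\in(0,1]$ so that $\Pi=\theta\sum_{j,s}\pi_{j,s}$ lies in $[(1-11\varepsilon)\varepsilon,\ \varepsilon]$.

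We now define the block of $U$ indexed by the null links of column $j$, independently for each $j$.

- With probability $\theta\pi_{j,s}$, the block has *type* $s$. A uniformly chosen set of $b_s$ of its coordinates is then selected and drawn uniformly from $I_s$.
- With the remaining probability, no coordinate is selected.
- Every unselected coordinate is drawn from the density proportional to $1-\theta\sum_s\mathbf 1_{I_s}$ on $[0,1]$, where the sum is over admissible $s$.

A given coordinate is selected with type $s$ with probability $\theta|I_s|$. Its marginal law is therefore uniform, as Step 1 requires.

**Step 5: triggering a rejection.** Consider the copy of block $j$ held by node $j$, and condition on its having type $s$. The calibration nodes of each link in column $j$ are independent of node $j$. By (A.2) and Chebyshev's inequality, a selected link has $p_h>k_s/N$ with probability at most $1/(\varepsilon^2k_s)\le\varepsilon^2$.

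By Markov's inequality, with conditional probability at least $1-\varepsilon$, the number of null links in column $j$ with $p_h\le k_s/N$ is at least
$$(1-\varepsilon)b_s\ge(1+2\varepsilon)\delta rk_s.$$
Let $E_j$ be the event that this copy has some type $s$ and that this count is reached. Types at different nodes are independent, so Bonferroni's inequality gives
$$\mathbb P\Big(\bigcup_jE_j\Big)\ge(1-\varepsilon)\Pi-\Pi^2/2\ge(1-13\varepsilon)\varepsilon.$$
This union is independent of $\mathcal G$, since the two events use disjoint, independent sets of coordinates.

On $\mathcal G\cap E_j$, (A.7) shows that at least $rk_s$ of the $p$-values are at most $k_s/N$. BH therefore makes $R\ge1$ rejections. Let $k/N$ be the largest rejected $p$-value. Then $R\ge rk$, and (A.6) gives
$$\mathrm{FDP}=1-Q_k/R\ge(1-\varepsilon)\delta.$$
Consequently $\mathrm{FDR}\ge(1-\varepsilon)^2(1-13\varepsilon)\varepsilon\delta\ge(1-15\varepsilon)\alpha L$, which is (A.4).

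**Step 6: conclusion.** Part (b) follows from (A.4) with $L=\Lambda$, together with Theorem 2.3. For part (a), fix $\varepsilon=1/30$. If $L\ge C_\varepsilon$, then $\Lambda\ge1$ and (A.4) gives $\mathrm{FDR}^*\ge\min(\alpha\Lambda/2,\,1/120)$. Otherwise $\min\{1,\alpha(1+\Lambda)\}\le60C_\varepsilon\alpha$, and (A.3) suffices.

For Remark 2.1, make the same $\lceil\varepsilon|I|\rceil$ rows non-null in every column, and let all links in a row share one coordinate of $U$. This is consistent with Step 4, because all test columns have the same $\Delta_j$ and hence the same block law. The residuals within a row are then i.i.d.

Only the bound on $\mathbb P(\mathcal G^c)$ changes. Independence across non-null rows gives $\operatorname{Var}Q_k\le|J|\,\mathbb EQ_k$. Chebyshev's inequality and a union bound then give
$$\mathbb P(\mathcal G^c)\le\frac{4N|J|}{\varepsilon^2\delta^2r},$$
which is at most $\varepsilon$ for large $|I|$. ∎
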